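# Approximating The Optimal Clustering Of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an efficient algorithm can solve the clustering problem by which Mahmud, Hawasly, Rosman and Ramamoorthy (2013) select source policies from $N$ previously solved Markov decision processes (MDPs). They conjectured that minimizing their cost function is hard. We prove this and find the exact order of the best approximation ratio. Polynomial time achieves the ratio $\delta(N/\ln\ln N)^{1/3}$ for every $\delta>0$ and all large $N$. The ratio $N^{1/3-\delta}$ is NP-hard, and $o((N/\ln\ln N)^{1/3})$ is impossible under the Gap Exponential Time Hypothesis. Under that hypothesis our bounds also match at running times from polynomial up to exponential. The lower bounds hold for MDPs with one state and ten reward features. We then trace the difficulty to the fact that all members of a cluster are charged the same radius. With $j$ radii per cluster the exponent becomes exactly $1/(j+2)$, and with logarithmically many the ratio falls to $O(\sqrt{\ln N\ln\ln N})$.

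## 1. Introduction

A reinforcement learning agent that has solved many MDPs can try their optimal policies on a new one. Every policy it tries uses up episodes, so a long-lived agent has to work with a subset of what it knows. Mahmud et al. (2013) turned the choice of this subset into a clustering problem. The $N$ previous MDPs are split into $c$ clusters, and the centre of each cluster supplies one *source policy*. The cost of the clustering is $g(c)+\bar\epsilon$. The first term, of order $\sqrt{c\ln c}$, is the regret incurred in choosing among $c$ policies. The second is the radius of the cluster containing a previous MDP, averaged over these MDPs. Radii are measured by a policy-based distance $d_V$, which need not obey the triangle inequality.

Mahmud et al. proved hardness for a different function that bounds this cost from above, and conjectured hardness for the cost itself. They minimized it with a Markov chain, MHAV, that reaches an optimum in the limit. In this paper we ask a question that appears not to have been considered: *how close to the optimal cost can any algorithm get in a given amount of time?*

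As an example, suppose that one stored patrol is nearly optimal for most of the tasks a surveillance agent has seen. The remaining tasks, a fraction $1/t$ of the total, are $t$ times further from the task that produced this patrol, and are far from all other tasks. Admitting them to the cluster multiplies the radius charged to *every* task by $t$. Excluding them creates $N/t$ new sources, which multiplies $g$ by roughly $\sqrt{N/t}$. The two losses are equal near $t=N^{1/3}$. We show that a loss of this order can always be guaranteed. We also show that avoiding it can require solving a satisfiability problem, once many candidate centres overlap.

More precisely, we prove the following.

1. For each $b\le N$, the cost can be approximated within $O((g(N)/g(b))^{2/3})$ in time $2^{O(b)}$ times a polynomial (Theorem 3).
2. The ratio $N^{1/3-\delta}$ is NP-hard, which settles the conjecture. Under the Gap Exponential Time Hypothesis, the ratio in item 1 has the optimal order (Theorem 7). For polynomial time this order is $(N/\ln\ln N)^{1/3}$.
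3. If each cluster may be divided into $j$ layers, each with its own radius, the exponent $1/3$ becomes $1/(j+2)$ in both the upper and the lower bound (Theorem 9).

The third result bears on the design of transfer algorithms. Layers add no source policies, and they can only tighten the regret bound that the cost represents. So a small change to the cost function reduces the approximation ratio from a power of $N$ to less than $\ln N$.

### 1.1 Related Work

Policy reuse is due to Fernández and Veloso (2006), and Carroll and Seppi (2005) clustered task libraries heuristically. For the cost studied here, the only complexity result we know of is the reduction from clique cover that Mahmud et al. (2013, Section 4.3) give for an upper bound on it.

Several later papers prove hardness for other formulations. Ge et al. (2025) show that covering as many task parameters as possible with one $\ell_\infty$ ball is hard to approximate. Lutz et al. (2026) show that synthesizing $k$ policies of least worst-case regret is NP-hard already for $k=1$. Engelen et al. (2026) show that portfolio synthesis for polytopic uncertainty sets is $\exists\forall\mathbb R$-complete. In those problems the representatives must be constructed. In ours the candidates and all their regrets are given, and only the clustering must be found.

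The product of size and radius is the *cellular* cost of Aggarwal et al. (2006), who obtain constant ratios in metric spaces with a fixed price per cluster. Without a metric, but with each point paying its own distance, logarithmic guarantees are classical (Hochbaum, 1982; Lin and Vitter, 1992). Our problem has a shared radius and no metric, and this combination turns out to be much harder than either.

We borrow several techniques. Our algorithm uses greedy covering, the filtering idea of Lin and Vitter (1992), successive removal of a fraction of the points as in Mettu and Plaxton (2004), and colour-coding (Alon et al., 1995). Replicating clauses to obtain a polynomial gap goes back to work on independent dominating sets (Irving, 1991; Halldórsson, 1993). Trade-offs between time and ratio were established for graph problems by Chalermsook et al. (2013) and Bonnet et al. (2018). Our lower bound for several layers rests on the rainbow colouring theorem of Guruswami and Lee (2018).

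### 1.2 Paper Organization

Section 2 defines the problem and states the results we import. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 examines what makes the problem hard, and Section 6 concludes. All proofs are collected in Appendix A.

## 2. Preliminaries

A *repository* consists of finite MDPs $\mathcal M_1,\dots,\mathcal M_N$ with common states, actions, initial state and discount rate $\gamma$. Rewards lie in an interval of length $\Delta R$. Each $\mathcal M_i$ comes with an optimal policy $\pi_i^*$, and $V_i^\pi$ is the value of $\pi$ at the initial state of $\mathcal M_i$. We identify $\mathcal M_i$ with $i\in[N]\triangleq\{1,\dots,N\}$.

**The clustering problem.** Following Mahmud et al. (2013), let

$$d_V(i,k)\triangleq\max\{V_i^*-V_i^{\pi_k^*},\;V_k^*-V_k^{\pi_i^*}\}.$$

A clustering is a partition $\mathbf A=\{A_1,\dots,A_c\}$ of $[N]$. The *radius* of $A_i$ (which they call its diameter) is $\epsilon_i\triangleq\min_{p\in A_i}\max_{k\in A_i}d_V(p,k)$, and a minimizing $p$ is its *source*. If the next task lasts $T$ episodes, then

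$$cost(\mathbf A)\triangleq g(c)+\bar\epsilon,\qquad \bar\epsilon\triangleq\frac1N\sum_{i=1}^c|A_i|\epsilon_i,\qquad g(c)\triangleq\kappa\,h(c),$$

where

$$h(c)\triangleq\sqrt{(c+1)\ln(c+1)},\qquad \kappa\triangleq\frac{2.63\,\Delta R}{(1-\gamma)\sqrt T}.$$

We write $OPT$ for the least cost. An algorithm has *ratio* $r$ if it always returns a clustering of cost at most $r\cdot OPT$.

From now on we measure costs and distances in units of $\kappa$, so that $g=h$, and we write $d\triangleq d_V/\kappa$. The matrix $d_V$ is computable in polynomial time from the MDPs. We treat evaluations of $g$ as exact, since rounding them affects only constants.

The function $h$ is increasing, with $h(0)=0$ and $h(1)>1$. For $a,x\ge1$,

$$\sqrt{a/2}\;h(x)\;\le\;h(ax)\;\le\;\min\Big\{a,\sqrt{a(1+\log_2a)}\Big\}\,h(x).\tag{1}$$

This follows from $a(x+1)/2\le ax+1\le a(x+1)$ and $\ln(ax+1)\le a\ln(x+1)$. In particular $h(x)/x$ is non-increasing for $x\ge1$, so $h$ is subadditive on the non-negative integers. Our bounds are expressed through

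$$\tau(N,b)\triangleq\big(h(N)/h(b)\big)^{2/3}.$$

**Imported results.** Besides the NP-hardness of 3-SAT, we use three theorems.

- **(F1)** For $c\le N$, one can construct in time $2^{O(c)}N^{O(1)}$ a family of maps $[N]\to[c]$ such that every $c$-element subset of $[N]$ is mapped injectively by some member (Alon et al., 1995; Naor et al., 1995).
- **(F2)** For each $q\ge2$, it is NP-hard to distinguish $2q$-uniform hypergraphs that have a $q$-colouring in which every edge contains all $q$ colours from those in which every $q$-colouring leaves a monochromatic edge (Guruswami and Lee, 2018).
- **(F3)** For some $a>0$, it is NP-hard to approximate the minimum dominating set of an $N$-vertex graph within $a\ln N$ (Raz and Safra, 1997, through the usual equivalence with set cover).

The *Gap Exponential Time Hypothesis*, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), asserts that there are $\alpha,\eta>0$ with the following property. No algorithm running in time $O(2^{\alpha m_0})$ distinguishes satisfiable 3-CNF formulas with $m_0$ clauses from those in which every assignment falsifies at least $\eta m_0$ clauses. We assume it only where we say so.

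## 3. Finding A Near-Optimal Clustering

In this section we first define a relaxed kind of clustering. We then give a covering procedure that produces one, and finally show how to make the procedure return an ordinary clustering.

### 3.1 Layered Clusterings

**Definition 1.** A *$j$-layered clustering* consists of a clustering $\{A_1,\dots,A_c\}$, a source $p_i\in A_i$ for each cluster, and a partition of each $A_i$ into at most $j$ *layers*. The radius of a layer of $A_i$ is the largest distance from $p_i$ to a member of the layer. Each MDP is *charged* the radius of its layer. The cost is $h(c)$ plus the mean charge, and the least such cost is $OPT_j$.

Thus $OPT=OPT_1\ge OPT_2\ge\dots\ge OPT_\infty$, where

$$OPT_\infty=\min_{\emptyset\ne S\subseteq[N]}\Big[h(|S|)+\frac1N\sum_{k}\min_{p\in S}d(p,k)\Big].$$

Layered costs have the same meaning for transfer as the original one. In the derivation of Mahmud et al. (2013, Section 4.2), $\epsilon_i$ is used only as an upper bound on the loss of the source policy in a member of $A_i$. The charge of that member is also such a bound.

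### 3.2 The Peel Algorithm

Our procedure uses a guess $c$ for the number of sources and a guess $\theta\ge0$ for the mean charge. For integers $t\ge2$ and $j\ge1$, and a *level* $l\in[j]$, define the ball

$$B(p,l)\triangleq\{k:\ d(p,k)\le t^l\theta\}.$$

A set $F\subseteq[N]\times[j]$ lists the balls that may be used.

**Algorithm 1.** Peel$(F,c,\theta,t,j)$

1. Set $U\leftarrow[N]$.
2. While $|U|>2N/t^j$:
   - Among the pairs $(p,l)\in F$ with $|B(p,l)\cap U|\ge|U|/(2c)$, choose one of least level. Fail if there is none.
   - Make $B(p,l)\cap U$ a layer of level $l$ with source $p$, and remove it from $U$.
3. Move each chosen source from its current place into the first layer made for it. Discard empty layers.
4. Return the clusters formed by layers with a common source, together with a singleton cluster for each MDP still in $U$.

No pair is chosen twice. So a source receives at most as many layers as it has pairs in $F$.

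**Lemma 2.** *Let $x_1,\dots,x_N\ge0$ have mean at most $\theta$. Suppose that for each $l\in[j]$, the set $\{k:x_k\le t^l\theta\}$ is covered by at most $c$ balls from $F$ of level at most $l$. Then Peel does not fail, and its output has cost at most*

$$h(s)+h(u)+9t\theta .$$

*Here $s$ is the number of iterations and $u$ is the size of $U$ when the loop ends, and*

$$s\le\min\{|F|,\,2cj\ln t\},\qquad u\le 2N/t^j,\qquad h(u)\le2t^{-j/2}h(N).$$

### 3.3 Obtaining An Ordinary Clustering

The output is an ordinary clustering when $F$ contains at most one pair for each MDP. The simplest way to ensure this is to take $j=1$. That choice leaves up to $2N/t$ singletons, which is affordable if the optimum itself has many clusters. If the optimum has few clusters we need more levels, but then there are few sources whose levels must be guessed. The budget $b$ separates these two cases.

**Theorem 3.** *There is a deterministic algorithm that, given a repository and an integer $b\in[N]$, returns a clustering of cost at most $36\,\tau(N,b)\cdot OPT$. Its running time is $2^{O(b)}$ times a polynomial in the size of the input.*

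The constant has not been optimized. When $b\ge N^\delta$ for a fixed $\delta>0$, the ratio is $\Theta((N/b)^{1/3})$. When $b=\Theta(\ln N)$, the time is polynomial and the ratio is $\Theta((N/\ln\ln N)^{1/3})$.

## 4. Hardness Of Approximating The Optimal Clustering

We now show that guessing levels cannot be avoided. In our reduction the radius of a source acts as the value of a variable, and the MDPs it may serve act as constraints.

### 4.1 Constructing Repositories From Covering Systems

**Definition 4.** A *covering system* of depth $j$ and width $w$ has $n$ vertices and lists $\mathcal E_0,\dots,\mathcal E_j$ of $m$ edges each. An edge is a non-empty set of at most $w$ vertices, and repeated edges are counted separately. A *labelling* maps the vertices to $\{0,\dots,j\}$.

- The system is *solvable* if, under some labelling, every edge of every $\mathcal E_l$ contains a vertex labelled $l$.
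- A labelling *blocks* an edge of $\mathcal E_l$ if all vertices of that edge are labelled $l$. The system is *$\mu$-blocked* if every labelling blocks at least $\mu m$ edges in total.

In the first condition a label will be the radius that a source uses. In the second it will be a radius that the source does not use.

Given a system, choose integers $t\ge2$, $L\ge n/m$ and $N$ with $3mLt^j\le N\le6mLt^j$. Put $\rho\triangleq\lceil h(n)\rceil$. The repository has one MDP for each vertex. For each edge of $\mathcal E_l$ it has $Lt^{j-l}$ further MDPs, the *level-$l$ copies* of that edge. This gives at most $3mLt^j$ MDPs, and we add extra level-0 copies of one edge to reach $N$. We require the following of the distances:

$$\begin{gathered}\text{a level-}l\text{ copy is at distance exactly }\rho t^l\text{ from each vertex of its edge,}\\ \text{and at distance at least }\rho t^{l+1}\text{ from every other MDP.}\end{gathered}\tag{2}$$

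We say that a repository has *$f$ features* if all its reward functions are linear combinations of $f$ common functions.

**Lemma 5.** *Condition (2) can be met by single-state MDPs with rewards in $[0,1]$, unique optimal policies and $2w+4$ features. For fixed $j$ and $w$, both $T$ and the construction time are polynomial in $N$.*

**Lemma 6.** *Suppose that (2) holds.*

*(a) If the system is solvable, then $OPT\le(j+2)\rho$.*

*(b) If the system is $\mu$-blocked, then every $j$-layered clustering has at least $\mu mL/4$ sources or has mean charge at least $\mu t\rho/24$.*

The two alternatives in (b) are the two losses in the example of Section 1.

### 4.2 The Lower Bounds

Call an integer function $b(N)$ a *budget* if it is non-decreasing, is computable in time polynomial in $N$, and satisfies $\log_2N\le b(N)\le N$ and $b(N+1)\le2b(N)$.

**Theorem 7.** *The following hold even for repositories of single-state MDPs with ten features.*

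*(a) For every $\delta\in(0,1/3)$, it is NP-hard to achieve the ratio $N^{1/3-\delta}$. In particular, minimizing $cost$ is NP-hard.*

*(b) Assume Gap-ETH, and let $b$ be any budget. No algorithm whose running time is $2^{O(b(N))}$ times a polynomial has ratio $o(\tau(N,b(N)))$.*

Taking $b$ to be a large multiple of $\ln N$ in Theorem 3, and $b=\lceil\log_2(N+1)\rceil$ in Theorem 7, gives the threshold for polynomial time.

**Corollary 8.** *For every $\delta>0$, some polynomial-time algorithm has ratio $\delta(N/\ln\ln N)^{1/3}$ for all large $N$. Under Gap-ETH, none has ratio $o((N/\ln\ln N)^{1/3})$.*

The reductions are deterministic. They therefore also apply to randomized searches such as MHAV, under the randomized versions of the two hardness assumptions.

The exponent $1/3$ does not come from the logarithm in $g$. The proofs of Theorems 3 and 7 apply unchanged to $h(c)=\sqrt c$, for which the polynomial-time threshold is $(N/\ln N)^{1/3}$.

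## 5. What Makes The Clustering Problem Hard

The reduction relies on each cluster having a single radius, and on the failure of the triangle inequality. In this section we measure the effect of each.

### 5.1 The Number Of Layers

**Theorem 9.** *Fix $j\ge1$.*

*(a) A $j$-layered clustering of cost $O((N\ln N)^{1/(j+2)})\cdot OPT_\infty$ can be found in polynomial time.*

*(b) There are arbitrarily large repositories with $OPT_j=\Omega((N\ln N)^{1/(j+2)})\cdot OPT_\infty$. For $j=1$, the term $h(c)$ alone is this large in every optimal clustering of these repositories.*

*(c) For every $\delta\in(0,1/(j+2))$, it is NP-hard to find a $j$-layered clustering of cost at most $N^{1/(j+2)-\delta}\cdot OPT_1$.*

Part (a) competes with the smallest of the optima and part (c) with the largest. Hence $1/(j+2)$ is the exact exponent for approximating $OPT_j$.

Part (b) does not depend on any computational assumption. It shows that an exact minimizer of the original cost can select far too many sources. Its regret bound is then worse, by a factor of order $(N\ln N)^{1/3}$, than the bound that the same argument gives for the best source set. By part (a), this is the worst possible order.

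With enough layers the problem behaves like non-metric facility location, and the classical arguments apply.

**Proposition 10.** *An $O(\ln N)$-layered clustering of cost $O(\sqrt{\ln N\ln\ln N})\cdot OPT_\infty$ can be found in polynomial time. Finding a layered clustering of cost $o(\sqrt{\ln N})\cdot OPT_\infty$ is NP-hard, however many layers are allowed.*

### 5.2 The Triangle Inequality

Call a repository *$\lambda$-regular* if $d(i,k)\le\lambda\max\{d(i,p),d(p,k)\}$ for all $i,k,p$. A metric is 2-regular. The next result shows that the best ratio grows essentially linearly with $\lambda$ until it reaches the threshold of Section 4.

**Proposition 11.** *On $\lambda$-regular repositories, the original cost can be approximated within $O(\lambda+\sqrt{\ln N\ln\ln N})$ in polynomial time. For fixed rational $0<\delta<a<1/3$, the ratio $N^{a-\delta}$ is NP-hard on $N^a$-regular repositories.*

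## 6. Conclusion

We determined how well the MDP clustering cost of Mahmud et al. (2013) can be approximated. The exponent for polynomial time is $1/3$ unless P = NP, and under Gap-ETH we obtained the exact order of the ratio for every time budget. We also showed that the difficulty fades as clusters are allowed more radii. For source selection this favours charging each previous MDP its own distance, which gives a tighter bound and an easier optimization problem.

Our results concern the worst case, and we have not tested Peel on learned repositories. Two theoretical questions remain. Proposition 10 leaves a gap of $\sqrt{\ln\ln N}$. Also, our hard instances use ten features while the coloured grid world of Mahmud et al. uses two, and we do not know the least number of features for which the exponent is $1/3$.

## Appendix A. Proofs

**Proof of Lemma 2.** Let $N_l\triangleq|\{k:x_k>t^l\theta\}|$. By Markov's inequality $N_l\le N/t^l$. (If $\theta=0$, then $N_l=0$.)

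Suppose that $|U|>2N_l$. Then more than half of $U$ is covered by at most $c$ balls from $F$ of level at most $l$, so one of them meets the condition in step 2. Taking $l=j$ shows that Peel does not fail. It also follows that a level $l\ge2$ is chosen only when $|U|\le2N_{l-1}$.

Each iteration multiplies $|U|$ by at most $1-1/(2c)$. If $s\ge1$, then just before the last iteration

$$2N/t^j<|U|\le Ne^{-(s-1)/(2c)}.$$

Since $2c\ln2>1$, this gives $s\le2cj\ln t$. Also $s\le|F|$, as no pair is chosen twice.

The stopping rule gives $u\le2N/t^j$. If $u\ge1$, the lower bound in (1) with $a=N/u$ gives $h(u)\le2t^{-j/2}h(N)$, and for $u=0$ this is trivial. There are at most $s+u$ sources, and $h(s+u)\le h(s)+h(u)$.

It remains to bound the charges. For $l\ge2$, the layers of level $l$ receive at most $2N_{l-1}$ MDPs in step 2. Each of these layers is non-empty when made, and step 3 adds at most one MDP to it. They therefore end with at most $4N_{l-1}$ members. Members of a layer of level $l$ are charged at most $t^l\theta$, and the singletons of step 4 are charged nothing. So the total charge is at most

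$$Nt\theta+4t\sum_{l\ge1}N_l\,t^l\theta\;=\;Nt\theta+4t\sum_k\ \sum_{l\ge1:\ t^l\theta<x_k}t^l\theta\;\le\;Nt\theta+8t\sum_kx_k\;\le\;9Nt\theta .$$

Here the inner geometric sum is at most $2x_k$ because $t\ge2$. ∎

**Proof of Theorem 3.** Let $\tau=\tau(N,b)\ge1$ and $t\triangleq\lfloor\tau\rfloor+1$. Then $2\le t\le2\tau$ and $h(N)\le t^{3/2}h(b)$.

Let $\Theta\triangleq\{a\,d(p,k)/N:\ a,p,k\in[N]\}$. If $x_1,\dots,x_N$ are entries of $d$ with mean $\bar x$, then $\Theta$ contains a point of $[\bar x,2\bar x]$. Indeed, $0\in\Theta$, and if $x_{\max}>0$ we may take $a=\lceil N\bar x/x_{\max}\rceil$ and $d(p,k)=x_{\max}$.

The algorithm runs Peel for all $c\in[N]$, all $\theta\in\Theta$, and the following choices of $j$ and $F$. It returns the cheapest output.

1. If $c>b$, use $j=1$ and $F=[N]\times\{1\}$.
2. If $b/t<c\le b$, use $j=3$ and each set $F=\{(p,\phi(f(p))):p\in[N]\}$, where $f$ belongs to the family of (F1) and $\phi:[c]\to[3]$ is arbitrary.
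3. If $c\le b/t$, use $j=\lceil\log_2(2N/c)\rceil$ and each set $F$ of $c$ pairs with distinct first coordinates.

Every such $F$ has at most one pair per MDP, so every output is an ordinary clustering. Choosing the best source within each of its clusters can only lower its cost.

*Running time.* Case 2 uses $2^{O(b)}N^{O(1)}$ sets. In case 3 we have $j\le2N/c$, so the number of sets is $\binom Ncj^c\le(eN/c)^{2c}$. The lower bound in (1) gives $N\le2t^3b$. Since $x\ln(eN/x)$ is increasing on $(0,N]$,

$$2c\ln(eN/c)\le\frac{2b}{t}\ln(2et^4)=O(b).$$

*Ratio.* Fix an optimal clustering $A_1,\dots,A_c$, with sources $p_i$ and radii $\epsilon_i$. Put $x_k=\epsilon_i$ for $k\in A_i$. Consider the runs that use this $c$ and some $\theta\in[\bar\epsilon,2\bar\epsilon]$. Let $l_i$ be the least $l\in[j]$ with $\epsilon_i\le t^l\theta$, or $j$ if there is none.

In each case some $F$ contains all the pairs $(p_i,l_i)$. In case 2 this is because some $f$ is injective on $\{p_1,\dots,p_c\}$. If $\epsilon_i\le t^l\theta$ with $l\in[j]$, then $l_i\le l$ and $A_i\subseteq B(p_i,l_i)$. So Lemma 2 applies to this $F$. Using (1) and $2\ln t\le t$, we obtain the following.

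1. In case 1, $h(s)\le t\,h(c)$ and $h(u)\le2t^{-1/2}h(N)\le2t\,h(b)\le2t\,h(c)$.
2. In case 2, $h(s)\le3t\,h(c)$ and $h(u)\le2t^{-3/2}h(N)\le2h(b)\le2h(tc)\le2t\,h(c)$.
3. In case 3, $s\le|F|=c$ and $u\le2N/2^j\le c$.

In all cases the output costs at most $5t\,h(c)+18t\bar\epsilon\le36\tau\cdot OPT$. ∎

**Proof of Lemma 5.** We first realize an arbitrary $N\times N$ integer matrix $W$ with zero diagonal and positive entries elsewhere. Let $Z\triangleq100\max_{i,k}W_{ik}$, $T\triangleq(2.63Z)^2$ and $\Delta R=1$. Use one state and $N$ actions, and let action $k$ have reward $1-W_{ik}/Z$ in $\mathcal M_i$. Action $i$ is the unique optimal action of $\mathcal M_i$, and $\kappa=1/((1-\gamma)Z)$. Hence

$$d(i,k)=\max\{W_{ik},W_{ki}\}.\tag{3}$$

Now number the vertices $1,\dots,n$ and the copies $n+1,\dots,N$. Put $D\triangleq\rho t^{j+1}$ and

$$W_{ik}\triangleq\begin{cases}D(i-k)^2&\text{if }i,k\text{ are both vertices or both copies},\\[2pt] \rho t^l+D\prod_{v\in E}(k-v)^2&\text{if }i\text{ is a level-}l\text{ copy of the edge }E\text{ and }k\text{ is a vertex},\\[2pt] \rho&\text{if }i\text{ is a vertex and }k\text{ is a copy}.\end{cases}$$

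The product is $0$ for $k\in E$ and at least $1$ otherwise, so (3) gives (2).

As a function of $k$, each reward function is a polynomial of degree at most $2w$ on the vertices and of degree at most $2$ on the copies. Such functions form a space of dimension at most $2w+4$. For fixed $j$ and $w$, all entries of $W$ are polynomial in $N$. ∎

**Proof of Lemma 6.** (a) Take a labelling that solves the system. Make every vertex a source, and assign each level-$l$ copy to a vertex of its edge that is labelled $l$. The cluster of a vertex labelled $l$ has radius at most $\rho t^l$.

The regular copies of each level are charged at most $mL\rho t^j$ in total. The vertices are charged at most $n\rho t^j\le mL\rho t^j$ in total, and each extra copy is charged at most $\rho$. Since $N\ge3mLt^j$, the mean charge is at most $\rho+(j+2)\rho/3\le(j+1)\rho$. Adding $h(n)\le\rho$ proves (a).

(b) Fix a $j$-layered clustering. For each vertex $v$, choose $\chi(v)\in\{0,\dots,j\}$ such that no layer with source $v$ has its radius in $[\rho t^{\chi(v)},\rho t^{\chi(v)+1})$. This is possible because there are $j+1$ disjoint intervals and at most $j$ such layers. The labelling $\chi$ blocks at least $\mu m$ edges.

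Consider a copy of a blocked edge $E\in\mathcal E_l$, and suppose that this copy is not a source. If its source is not a vertex of $E$, then by (2) its charge is at least $\rho t^{l+1}$. If its source is $v\in E$, then its charge is at least $\rho t^l$, and therefore at least $\rho t^{l+1}$ because $\chi(v)=l$.

The edge $E$ has at least $Lt^{j-l}\ge L$ copies. So either at least $L/2$ of its copies are sources, or its copies are charged at least $L\rho t^{j+1}/2$ in total. One of these alternatives holds for at least $\mu m/2$ edges. The first gives at least $\mu mL/4$ sources. The second gives a mean charge of at least $\mu mL\rho t^{j+1}/(4N)\ge\mu t\rho/24$. ∎

**Proof of Theorem 7.** We first convert a 3-CNF formula with $m_0$ clauses into a system with $j=1$, $w=3$ and $m=3m_0$. By repeating literals, we may assume that every clause has exactly three occurrences of literals. The vertices are $y$ and $\bar y$ for each variable $y$ that occurs, so $n\le2m$. The list $\mathcal E_0$ contains each clause three times. The list $\mathcal E_1$ contains $\{y,\bar y\}$ once for each occurrence of $y$ or $\bar y$. Lemma 5 realizes this system with ten features.

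If the formula is satisfiable, label the true literals $0$ and the false ones $1$. This solves the system.

Conversely, given any labelling, set $y$ true exactly when the vertex $y$ has label $1$. Consider a falsified clause. If all its literals have label $0$, then its edges in $\mathcal E_0$ are blocked. Otherwise it contains a false literal with label $1$. That literal must be $\bar y$ for a true variable $y$, so the edge $\{y,\bar y\}$ of this occurrence is blocked. Distinct clauses yield distinct list entries. Hence, if every assignment falsifies at least $\eta m_0$ clauses, the system is $(\eta/3)$-blocked. In particular, an unsatisfiable formula gives a $(1/m)$-blocked system.

(a) We argue for any fixed depth $j$, for later use. Let $L\ge4nt^2$. By (1) and $\rho\le2h(n)$,

$$h(L/4)\ge h(nt^2)\ge t\,h(n)/\sqrt2\ge t\rho/3 .$$

Lemma 6 therefore gives

$$\text{solvable}\ \Rightarrow\ OPT_1\le(j+2)\rho,\qquad\quad (1/m)\text{-blocked}\ \Rightarrow\ OPT_j\ge\frac{t\rho}{24m}.\tag{4}$$

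Take $t=(2mn)^K$, $L=4nt^2$ and $N=12mn\,t^{j+2}$. For a large enough constant $K=K(j,\delta)$, the quotient $t/(24(j+2)m)$ of the two bounds exceeds $N^{1/(j+2)-\delta}$. The construction takes polynomial time. The cost of the output of an algorithm with that ratio would thus tell the two cases apart. For $j=1$ this decides 3-SAT.

(b) Suppose that such an algorithm exists. Ratios are at least $1$, so $\tau(N,b(N))\to\infty$. Our repositories have size polynomial in $N$, and $N\le2^{b(N)}$. So there is a constant $K$ such that computing $b(1),\dots,b(N+1)$, building a repository of $N$ MDPs, running the algorithm and evaluating its output together take time $O(2^{Kb(N)})$.

Let $\alpha,\eta$ be the constants of Gap-ETH, and put $\mu=\eta/3$. Given a formula with $m_0$ clauses, where $m_0$ is large, let $N$ be the largest integer with $Kb(N)\le\alpha m_0$. Write $b=b(N)$ and $\tau=\tau(N,b)$. Since $b(N+1)\le2b$, we have $b=\Theta(m_0)$. Hence $m,n=O(b)$ and $\rho=O(h(b))$. Set

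$$t\triangleq\lfloor\tau\rfloor,\qquad L\triangleq\lfloor N/(3mt)\rfloor .$$

By (1), $N/b\ge h(N)/h(b)=\tau^{3/2}$, so both $t$ and $L$ tend to infinity. For large $m_0$ we therefore have $t\ge2$, $L\ge2\ge n/m$ and $3mLt\le N\le6mLt$, as the construction requires.

If the formula is satisfiable, then $OPT\le3\rho$. Suppose instead that every assignment falsifies at least $\eta m_0$ clauses. Then

$$OPT\ge\min\{h(x),\ \mu t\rho/24\},\qquad x\triangleq\mu mL/4\ge\mu N/(24\tau).$$

Since $\tau\le h(N)^{2/3}=o(\sqrt N)$, we have $\sqrt N\le x\le N$ for large $m_0$. In this range $\ln(x+1)\ge\frac12\ln(N+1)$ and $(x+1)/(N+1)\ge x/N$. Therefore

$$h(x)\ge\sqrt{x/(2N)}\;h(N)=\Omega\big(h(N)/\sqrt\tau\big)=\Omega(\tau\,h(b))=\Omega(\tau\rho).$$

So $OPT=\Omega(\tau\rho)$ in this case. An algorithm of ratio $o(\tau)$ separates the two cases for all large $m_0$, in time $O(2^{\alpha m_0})$. This contradicts Gap-ETH. ∎

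**Proof of Theorem 9.** (a) Run Peel with $F=[N]\times[j]$ and $t=\lfloor h(N)^{2/(j+2)}\rfloor+1$, for all $c\in[N]$ and all $\theta$ in the set $\Theta$ from the proof of Theorem 3. Return the cheapest output.

Let $S$ attain $OPT_\infty$, let $x_k=\min_{p\in S}d(p,k)$, and let $\bar x$ be the mean of the $x_k$. Consider the run with $c=|S|$ and $\theta\in[\bar x,2\bar x]$. The balls $B(p,l)$ with $p\in S$ meet the hypothesis of Lemma 2. We have $h(s)\le jt\,h(c)$ and $h(u)\le2t^{-j/2}h(N)\le2t\le2t\,h(c)$. The cost is thus at most $(j+2)t\,h(c)+18t\bar x=O(t)\cdot OPT_\infty$.

(b) Take the system with one vertex $v$ in which every list consists of the single edge $\{v\}$. It is $1$-blocked, and $\rho=2$. For large $t$, let $L$ be the largest integer with $h(L+1)+2<t/12$, and let $N=3Lt^j$. Then $L=\Theta(t^2/\ln t)$. It follows that $h(L/4)=\Theta(t)$ and $t=\Theta((N\ln N)^{1/(j+2)})$.

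By Lemma 6(b), every $j$-layered clustering has at least $L/4$ sources or has mean charge at least $t/12$. So $OPT_j=\Omega(t)$. On the other hand, the sum in the proof of Lemma 6(a) shows that the mean distance to $v$ is at most $2(j+1)$. Taking $S=\{v\}$ gives $OPT_\infty=O(1)$.

For $j=1$, put $v$ and all level-0 copies in one cluster, and leave the $L$ level-1 copies as singletons. This costs at most $h(L+1)+2<t/12$. An optimal clustering therefore has mean charge below $t/12$, so it has $c\ge L/4$ and $h(c)=\Omega(t)$.

(c) Take a hypergraph from (F2) with $q=j+1$, and let each of $\mathcal E_0,\dots,\mathcal E_j$ be its list of $m$ edges. A colouring in which every edge contains all colours solves the system. If every colouring leaves a monochromatic edge, then every labelling blocks an edge, so the system is $(1/m)$-blocked. The claim follows from (4) with the parameters used in the proof of Theorem 7(a). ∎

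**Proof of Proposition 10.** Use the algorithm of Theorem 9(a) with $t=2$ and $j=\lfloor\log_2N\rfloor+2$. In the run analysed there, $u=0$ and $s\le2cj$. By (1), the cost is at most

$$\sqrt{2j\,(1+\log_2(2j))}\;h(c)+36\bar x=O(\sqrt{\ln N\ln\ln N})\cdot OPT_\infty .$$

For the lower bound, take a graph on $N\ge3$ vertices whose smallest dominating set has size $c^*$. Using (3), put adjacent vertices at distance $1$ and all other pairs at distance $N^2$. Then $OPT_\infty\le h(c^*)+1\le2h(c^*)$.

Suppose that we have a layered clustering of cost at most $r\cdot OPT_\infty$. If its sources do not dominate the graph, its cost is at least $N\ge h(N)$, and we replace the sources by all $N$ vertices. In either case we obtain a dominating set whose size $c$ satisfies $h(c)\le2r\,h(c^*)$. By (1), $c\le8r^2c^*$. So $r=o(\sqrt{\ln N})$ is NP-hard by (F3). ∎

**Proof of Proposition 11.** Use the runs of Proposition 10, but stop each after step 2 and make every layer a cluster. Since $u=0$, this gives a partition into $s$ clusters. By regularity, any two members of a layer of level $l$ are at distance at most $\lambda2^l\theta$. The charge calculation in Lemma 2 then bounds the cost of the run analysed above by $h(s)+36\lambda\bar x$. This is $O(\lambda+\sqrt{\ln N\ln\ln N})\cdot OPT_\infty$, and $OPT_\infty\le OPT$.

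For the lower bound, start from the repository built from a 3-CNF formula. Let $l_i$ be the level of MDP $i$, where vertices have level $0$. Using (3), realize the truncated distances

$$d'(i,k)\triangleq\min\big\{d(i,k),\ \rho t^{1+\max\{l_i,l_k\}}\big\}.$$

These still satisfy (2). For distinct $i,k,p$ with $l_i\ge l_k$, we have $d'(i,k)\le\rho t^{1+l_i}\le t\,d'(i,p)$. So the repository is $t$-regular.

Take $t=(2mn)^K$, $L=\lceil t^{1/a-1}\rceil$ and $N=3mLt$. Then $t^{1/a}\le N\le6m\,t^{1/a}$, and in particular the repository is $N^a$-regular. Since $1/a-1>2$, we have $L\ge4nt^2$ for large $K$, so (4) applies. For a large enough constant $K$, the quotient $t/(72m)$ of its two bounds exceeds $N^{a-\delta}$. ∎
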